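# Limits of Mixture-of-Experts Scaling for Transformers in Distribution Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture-of-experts (MoE) layers are meant to let a Transformer grow without increasing the computation spent on each input. Liu and Zhou (2026) proved that an encoder with $n$ neurons approximates Barron functionals of Gaussian attention at the rate $n^{-1/2}$, and proposed MoE as a way to afford a large $n$.

We determine how much MoE can improve this rate. Suppose that $A$ out of $N$ expert parameters are active and that tokens lie in $[-1,1]^d$. For linear top-$K$ routing and ReLU experts of polylogarithmic depth and at least polylogarithmic size, the worst-case $L^2$ error is
$$A^{-1/2}e^{-(1+o(1))\Lambda(N)},\qquad \Lambda(N)=\big((d+1)!\,\log N\big)^{\frac1{d+1}}\Big(\frac{\log\log N}{2(d+1)}\Big)^{\frac d{d+1}} .$$
The lower bound holds for every $K$, with softmax gates, learned queries and unbounded weights. Hence saving any fixed power of the computation requires quasi-polynomially many experts. We also find the exact constant for a pool of one-hidden-layer experts, and we obtain the rate $A^{-1/2}N^{-1/D}$, up to logarithms, for Barron's class on $\mathbb R^D$.

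## 1 Introduction

Most parameters of a large Transformer lie in its fully connected (FNN) layers. An MoE layer (Jacobs et al., 1991; Shazeer et al., 2017) replaces one FNN by a pool of $E$ experts, of which a router evaluates only $K$ on each input. The hope is that accuracy follows the total number of parameters, while cost follows the number of active ones.

Liu and Zhou (2026) study Transformers through two-stage distribution regression. An input is a probability measure, observed through a sample of tokens, and the target is a Barron functional of its attention embedding. They obtain the approximation rate $n^{-1/2}$ with $n$ neurons. From $m_1$ labelled distributions with enough tokens each, they obtain excess risk $O(m_1^{-1/2}(\log m_1)^{d+2})$ by taking $n\asymp m_1^{1/2}$. Their Section 4.3 points to MoE as the remedy for this growing width and proposes its analysis within their framework. We carry out that analysis.

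For dense networks on $\mathbb R^D$, the rate of Barron (1993) improves to $N^{-1/2-1/D}$, which is sharp up to logarithms. This was shown by Siegel and Xu (2022) for cosine networks and by Ma and Yang (2026) for ReLU networks of polylogarithmic depth. Their lower bounds count all parameters, so they do not distinguish active parameters from inactive ones.

For MoE, Kratsios et al. (2024) and Mayaki (2026) approximate smooth functions by assigning small regions to the experts, and Ghosh et al. (2026) bound estimation errors. Su et al. (2026) count linear regions, whose number grows with the number $\binom EK$ of expert configurations. The closest lower bounds are those of Boix-Adsera and Rigollet (2025), who separate different values of $K$, and Boix-Adsera (2025), who shows that sparse layers cannot approximate the identity on Gaussian inputs. For ReLU experts, both use equal gate weights, fewer active neurons than input dimensions, and a bound on the number of configurations. In our problem the output is scalar, the active size can far exceed the effective dimension, and $K$ is arbitrary.

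The contributions of this paper are the following.

- We prove matching bounds for top-$K$ encoders. The active size determines the power in the rate, and the total size contributes exactly $e^{-(1+o(1))\Lambda(N)}=N^{-o(1)}$.
- We find the exact constant for the model that Liu and Zhou describe, in which a single one-hidden-layer FNN is selected from a pool.
- We extend the result to nonlinear and stacked routers, in terms of the number of computation paths, and to Barron's class on $\mathbb R^D$.
- We deduce that, with polynomially many parameters, the generalization rate of Liu and Zhou requires $m_1^{1/2-o(1)}$ of them to be active.

Section 2 defines the targets and the networks. Section 3 states the results, Section 4 discusses their scope, and Section 5 gives the proofs. The Appendix states the classical results that we use.

## 2 Motivation and Definitions

### 2.1 Attention operator and Barron functionals

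Let $\Omega=[-1,1]^d$ and $k(x,y)=\exp(-\|x-y\|^2/\alpha^2)$, with reproducing kernel Hilbert space $\mathcal H_k$. Let $f$ be continuous on $\Omega$ with $0<c_f\le|f|\le C_f$. The attention operator on the set $P(\Omega)$ of Borel probability measures is
$$\operatorname{attn}(\mathcal P)=\int_\Omega k(x,\cdot)f(x)\,d\mathcal P(x).$$
Since $f$ has constant sign, we may assume that $f>0$.

**Definition 1.** For a Hilbert space $\mathcal H$, the Barron class $\Gamma(\mathcal H)$ consists of the functionals
$$\Phi(g)=\int_{\mathcal H}\cos\big(\langle\omega,g\rangle+\vartheta(\omega)\big)\,\mathcal F(d\omega),$$
where $\mathcal F$ is a finite measure, $\int\|\omega\|\,\mathcal F(d\omega)\le1$ and $|\Phi(0)|\le1$. For $\Phi\in\Gamma(\mathcal H_k)$ we write $\Phi_{k,f}=\Phi\circ\operatorname{attn}$.

Up to normalization, these are the targets of Liu and Zhou.

### 2.2 Network structure

A *ReLU network* is a directed acyclic graph. Each hidden unit applies $\sigma(t)=\max\{t,0\}$ to an affine function of inputs and earlier units, and each output is an affine function of inputs and units. The *size* is the number of weights and biases. The *depth* is the largest number of hidden units on a path.

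The encoder of Liu and Zhou applies a network of depth one to the vector $z=[\operatorname{attn}(\mathcal P)]_{\mathbf T}$ of values at a finite set of queries $\mathbf T\subset\Omega$. We replace this network by an MoE layer.

**Definition 2.** An *MoE encoder of type $(E,K,W,L)$*, where $K\le E$, consists of a finite query set $\mathbf T$, affine scores $\ell_1,\dots,\ell_E$, and ReLU networks $h_1,\dots,h_E$ of size at most $W$ and depth at most $L$. At each $z$, the experts are ranked by decreasing score, with ties broken by index. If $S(z)$ is the set of the first $K$ experts, the output is
$$H(\mathcal P)=\frac{\sum_{i\in S(z)}e^{\ell_i(z)}h_i(z)}{\sum_{i\in S(z)}e^{\ell_i(z)}}.$$
The *active size* is $A=KW$ and the *total size* is $N=EW$. We put $\theta=\log(E/K)/\log N\in[0,1]$, so that $A=N^{1-\theta}$.

The queries and the router are not counted in $A$. Our object of study is
$$\mathcal D(E,K,W,L)=\sup_{\Phi\in\Gamma(\mathcal H_k)}\ \sup_{\rho}\ \inf_H\ \|\Phi_{k,f}-H\|_{L^2(\rho)},$$
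where $\rho$ ranges over Borel probability measures on $P(\Omega)$ and $H$ over encoders of type $(E,K,W,L)$.

The next model permits more general routing, but counts its cost.

**Definition 3.** An *encoder with $J$ paths of size $A$ and depth $L$* partitions the space of vectors $z$ into at most $J$ sets. Each set has a ReLU network of size at most $A$ and depth at most $L$, with several outputs. The set is defined by requiring each output after the first to be $>0$ or $\ge0$, as prescribed. On this set the encoder equals the first output.

This covers decision trees of networks and stacks of top-1 layers with ReLU gating networks.

## 3 Main Results

Throughout, $\Lambda=\Lambda(N)$ is the function in the abstract and $b\ge3$ is fixed. For example, $\Lambda(N)=(\frac12\log N\log\log N)^{1/2}$ when $d=1$. Terms $o(1)$ tend to zero as $N\to\infty$, uniformly in the architecture, with $d,\alpha,f,b$ fixed.

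### 3.1 Approximation rates of MoE encoders

**Theorem 1.** *For all $1\le K\le E$, $W\ge1$ and $L\le(\log N)^b$,*
$$\mathcal D(E,K,W,L)\ge A^{-1/2}e^{-(1+o(1))\Lambda(N)}.$$

The bound is attained with a fixed mesh of queries.

**Theorem 2.** *Let $W\ge(\log N)^{d+2}$. If $L\ge(\log N)^2$, then*
$$\mathcal D(E,K,W,L)\le A^{-1/2}e^{-(1-o(1))\Lambda(N)}.$$
*For experts with one hidden layer,*
$$\mathcal D(E,K,W,1)\le A^{-1/2}\exp\Big\{-\Big(\frac{1+\theta^{1/(d+1)}}2-o(1)\Big)\Lambda(N)\Big\}.$$
*Both constructions use the uniform mesh with $(\lceil\log N\rceil+1)^d$ points. In the second, all expert parameters are bounded by $\exp((\log N)^3)$.*

The smaller constant for shallow experts is also exact when one expert is selected. The weight bound below admits the quasi-polynomial weights of Liu and Zhou's hypothesis space.

**Theorem 3.** *If all expert parameters are bounded by $\exp((\log N)^b)$, then the worst-case error of encoders of type $(E,1,W,1)$ is at least*
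$$W^{-1/2}\exp\Big\{-\Big(\frac{1+\theta^{1/(d+1)}}2+o(1)\Big)\Lambda(N)\Big\}.$$

Thus the gain over the rate $n^{-1/2}$ is $e^{-(1/2+o(1))\Lambda(N)}$ for a single FNN, and it approaches $e^{-\Lambda(N)}$ only when the pool is very large.

For general routers, the number of paths takes the place of $E/K$.

**Theorem 4.** *Let $N=JA$, $A\ge3(\log N)^{d+2}$ and $(\log N)^2\le L\le(\log N)^b$. The worst-case error of encoders with $J$ paths of size $A$ and depth $L$ is $A^{-1/2}e^{-(1+o(1))\Lambda(N)}$.*

The same proofs apply to Euclidean inputs.

**Theorem 5.** *Fix $D$. Take $z\in[0,1]^D$ as the input, let $\Phi$ range over $\Gamma(\mathbb R^D)$, and let $\rho$ range over probability measures on $[0,1]^D$. If $W\ge(\log N)^3$ and $(\log N)^2\le L\le(\log N)^b$, the worst-case error of MoE layers of type $(E,K,W,L)$ is within a factor $(\log N)^{O(1)}$ of $A^{-1/2}N^{-1/D}$.*

### 3.2 Distribution regression with MoE encoders

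A dense encoder reaches error $\varepsilon$ with $\varepsilon^{-2+o(1)}$ parameters. Solving $\Lambda(N)=(\delta+o(1))\log(1/\varepsilon)$ in Theorems 1 and 2 gives the price of activating fewer.

**Corollary 1.** *Fix $0<\delta<1$. The least total size $N$ for which $\mathcal D(E,K,W,(\log N)^2)\le\varepsilon$ is possible with $A\le\varepsilon^{-2(1-\delta)}$ satisfies, as $\varepsilon\to0$,*
$$\log N=(1+o(1))\,\frac{2^d}{(d+1)!}\,\frac{(\delta\log(1/\varepsilon))^{d+1}}{(\log\log(1/\varepsilon))^d}.$$

**Remark 1.** The excess risk of a predictor is its squared $L^2(\rho)$ distance from the regression function. So every estimator with values in the class of Theorem 1 has worst-case excess risk at least $A^{-1}e^{-(2+o(1))\Lambda(N)}$, whatever the two sample sizes are. If $N\le m_1^{O(1)}$, then excess risk $m_1^{-1/2+o(1)}$ forces $A\ge m_1^{1/2-o(1)}$.

This remains true with Liu and Zhou's truncation and their normalization $\Phi(0)=0$. Indeed, our target is uniformly $o(1)$, the class is invariant under adding constants, and the proof uses only the sign of the encoder.

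## 4 Conclusion and Discussion

### 4.1 What the experts contribute

The rate has a simple interpretation. About $N$ balls of radius $e^{-\Lambda(N)}$ cover the image of the attention operator; the order of $\Lambda$ agrees with the entropy estimates of Kühn (2011) for $\mathcal H_k$. The total size pays for resolving the image down to this radius. Oscillations at smaller scales remain in every routing cell, and only the active parameters can approximate them there.

### 4.2 Granularity, gates and queries

For fixed $A$ and $N$, the rate for deep experts does not depend on $K$. Counting the $\binom EK$ configurations would not show this. Instead, we show that a linear router in dimension $D$ acts, on most of the input space, like $(E/K)D^{O(D)}$ regions that each involve $O(KD^2)$ experts. This locality is related to the theory of low levels in hyperplane arrangements (Clarkson and Shor, 1989; Matoušek, 1992).

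The proof of Theorem 1 also covers equal gate weights and gates normalized over all $E$ experts. It uses only that $z$ is affine in $\mathcal P$. It therefore allows any number of heads, with learned kernels, feature maps and queries.

### 4.3 Limitations

The results are worst-case and asymptotic, and the hard target and input law depend on $A$ and $N$. They do not exclude large gains on structured data. They do not cover normalized attention, which is not affine in $\mathcal P$. Theorem 1 concerns one routing decision per input; repeated routing is treated only through Theorem 4. For one-hidden-layer experts with $K>1$ or unbounded weights, the constant in front of $\Lambda$ is located only between those of Theorems 1 and 2.

## 5 Proof of Main Results

We take $N$ large and write $|S|$ for the volume of a set $S$. We repeatedly use
$$(\log N)^{O(1)}=e^{o(\Lambda)},\qquad e^{O(\Lambda)}=N^{o(1)},\qquad(\log N)^{O(\Lambda^d)}=N^{o(1)}.$$

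### 5.1 The image of the attention operator

For $\nu\in\mathbb N_0^d$ put
$$r_\nu=C_f\Big(\frac{(2/\alpha^2)^{|\nu|}}{\nu!}\Big)^{1/2},\qquad\varphi_\nu(x)=\frac{r_\nu}{C_f}\,x^\nu e^{-\|x\|^2/\alpha^2}.$$
The functions $\varphi_\nu$ form an orthonormal basis of $\mathcal H_k$ (Steinwart et al., 2006). Since $\langle\varphi_\nu,\operatorname{attn}(\mathcal P)\rangle=\int\varphi_\nu f\,d\mathcal P$, the image of $\operatorname{attn}$ lies in the box $\mathcal B=\prod_\nu[-r_\nu,r_\nu]$.

**Lemma 1.** *Fix $\beta>0$ and let $R=e^{(\beta+o(1))\Lambda}$. There is an integer $m=O(\Lambda/\log\Lambda)$ such that $Rr_\nu\le e^{-|\nu|}$ for $|\nu|>m$. Moreover,*
$$\sum_\nu\min\{1,Rr_\nu\}=O(\Lambda^d),\qquad\prod_\nu\max\{1,Rr_\nu\}=N^{\beta^{d+1}+o(1)}.$$

*Proof.* Since $d^{-|\nu|}|\nu|!\le\nu!\le|\nu|!$, Stirling's formula gives $\log(1/r_\nu)=\frac12|\nu|\log|\nu|+O(|\nu|+1)$. Define $m_0$ by $\frac12m_0\log m_0=\log R$, so that $m_0\sim2\log R/\log\log R$. The first two claims follow with $m=\lceil2m_0\rceil$.

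For $|\nu|\le m$ we have $\log(Rr_\nu)=(1-|\nu|/m_0)\log R+O(m_0)$. The integral of $(1-\|x\|_1)_+$ over $\mathbb R_+^d$ is $1/(d+1)!$. Hence the logarithm of the product is asymptotic to $m_0^d\log R/(d+1)!$. This is asymptotic to $\beta^{d+1}\log N$, because $\log\log R\sim(\log\log N)/(d+1)$. ∎

Probability measures fill almost as large a box in the leading coordinates.

**Lemma 2.** *Fix $\beta>0$ and let $R=e^{\beta\Lambda}$. There are a set $I$ of $D=O(\Lambda^d)$ indices, numbers $\tau_\nu\in[1/R,r_\nu]$, and an affine map $u\mapsto\mathcal P_u$ from $[0,1]^I$ to $P(\Omega)$ such that*
$$\langle\varphi_\nu,\operatorname{attn}(\mathcal P_u)-\operatorname{attn}(\mathcal P_0)\rangle=\tau_\nu u_\nu\qquad(\nu\in I).$$
*For each fixed $0<\beta'\le\beta$, we have $\prod_{\nu\in I}\max\{1,e^{\beta'\Lambda}\tau_\nu\}=N^{(\beta')^{d+1}+o(1)}$.*

*Proof.* Take $m$ from Lemma 1. Let $L_\mu$, $|\mu|\le m$, be the orthonormal product Legendre polynomials on $\Omega$, and let $c_{\mu\nu}$ be the coefficient of $x^\nu$ in $L_\mu$. These coefficients and the norms $\|L_\mu\|_\infty$ are at most $e^{O(m)}$. So $p_\nu=\sum_\mu c_{\mu\nu}L_\mu$ satisfies $\|p_\nu\|_\infty\le e^{O(m)}$ and $\int_\Omega p_\nu x^\mu\,dx=\delta_{\mu\nu}$ for $|\mu|,|\nu|\le m$.

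Let $w=fe^{-\|x\|^2/\alpha^2}$, and define the signed measure of total mass zero
$$\eta_\nu=\frac{p_\nu}{w}\,dx-\Big(\int_\Omega\frac{p_\nu}w\,dx\Big)\delta_0.$$
For $1\le|\mu|\le m$ we have $C_f\int\varphi_\mu f\,d\eta_\nu=r_\nu\delta_{\mu\nu}$.

Let $\mathcal P_0$ be the average of $\delta_0$ and the uniform distribution. Set $\gamma=e^{-Cm}$, $\tau_\nu=\gamma r_\nu$ and $I=\{\nu\ne0:R\tau_\nu\ge1\}$. All $\nu\in I$ have $|\nu|\le m$. For a large constant $C$, the measure $\mathcal P_u=\mathcal P_0+\gamma C_f\sum_{\nu\in I}u_\nu\eta_\nu$ is nonnegative. Since $\gamma=e^{-o(\Lambda)}$, the last claim follows from Lemma 1; omitting $\nu=0$ changes the product by a factor $N^{o(1)}$. ∎

In the lower bounds for attention, $\rho$ is the law of $\mathcal P_u$ for $u$ uniform on $U=[0,1)^D$. For every query set, $z$ is then an affine function of $u$.

### 5.2 Proof of Theorem 1

Let $Q_1,\dots,Q_D$ be positive integers with product $Q$, and let $\mathbb L=U\cap Q^{-2}\mathbb Z^D$. The hard target has the form
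$$F(u)=\frac1{\sqrt M}\sum_{j=1}^M\cos(2\pi\lambda_j\cdot u+\vartheta_j),\qquad\lambda_j\in\prod_{\nu=1}^D\{0,\dots,Q_\nu-1\}.\tag{1}$$
We first make its average small on every set of a given family, including sets of very small volume.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $V\ge4$ be an integer and $Q\ge C_0V$. Let $\mathcal S$ be a translation-invariant family of Borel subsets of $\mathbb R^D$ with at most $e^V$ distinct intersections with $\mathbb L$. Then some $F$ of the form (1), with $M\le C_0V\log^4Q$, satisfies $\int_UF_+\ge\frac1{10}$, $\|F\|_{L^2(U)}\le8$, and*
$$\Big|\int_{S\cap U}F\Big|\le\frac{|S\cap U|}{50}+\frac{1000V}Q\qquad(S\in\mathcal S).\tag{2}$$

*Proof.* Let $s=10^5V$, and take the frequencies $\lambda_j$ and the group $G$ from Lemma 5 in the Appendix. For a unit vector $c\in\mathbb C^M$ put $F_c(u)=\sum_jc_je^{2\pi\mathrm i\lambda_j\cdot u}$.

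Translation changes only the phases of the $c_j$. Hence on each coset of $G$, the sum of $|F_c|^2$ over any $s$ points is at most $2M$. So fewer than $s$ points of the coset have $|F_c|>\sqrt{2M/s}$, and the sum of $|F_c|$ over those points is at most $\sqrt{2Ms}$. Averaging over cosets gives $\int_S|F_c|\le\sqrt{2M/s}\,(|S|+s/Q)$ for every Borel set $S\subset U$. Taking the supremum over $c$, we obtain
$$\sum_{j=1}^M\Big|\int_Se^{2\pi\mathrm i\lambda_j\cdot u}\,du\Big|^2\le\frac{2M}s\Big(|S|+\frac sQ\Big)^2.$$

Choose the phases $\vartheta_j$ independently and uniformly. By Hoeffding's inequality, for a fixed $S\subset U$ the bound
$$\Big|\int_SF\Big|\le\frac1{100}\Big(|S|+\frac sQ\Big)\tag{3}$$
fails with probability at most $2e^{-s/40000}\le2e^{-V-6}$. Call $x+[0,Q^{-2})^D$, $x\in\mathbb L$, a pixel. Except with probability $2e^{-6}$, (3) holds for every union of pixels indexed by a set $S\cap\mathbb L$ with $S\in\mathcal S$.

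For each $u$, the variable $F(u)$ is symmetric, with $\mathbb EF(u)^2=\frac12$ and $\mathbb EF(u)^4\le\frac34$. Hölder's inequality gives $\mathbb E|F(u)|\ge6^{-1/2}$. Thus $\int_UF_+$ has mean at least $\frac15$ and second moment at most $\frac14$. By the Paley–Zygmund inequality, it is at least $\frac1{10}$ with probability at least $\frac1{25}$. Also $\|F\|_2>8$ has probability at most $\frac1{128}$. Since $2e^{-6}+\frac1{128}<\frac1{25}$, some choice of phases has all three properties.

Finally, let $S\in\mathcal S$. For $t\in[0,Q^{-2})^D$, apply (3) to the union of the pixels indexed by $(S-t)\cap\mathbb L$, and average over $t$. This gives (3) for $S\cap U$, with $F$ replaced by its averages over pixels. The oscillation of $F$ on a pixel is at most $2\pi\sqrt M/Q$, which is at most $\frac1{100}$ if $C_0$ is large. This proves (2). ∎

By an encoder *on $\mathbb R^D$* we mean one in which $z$ is an arbitrary affine function of $u\in\mathbb R^D$.

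**Proposition 1.** *There is $c=c(b)$ such that the following holds for large $N$. Suppose that $D,L,\log Q\le(\log N)^b$ and $Q\ge N(\log N)^{cD}$. Then there is $F$ of the form (1), with $M\le A(\log N)^c$, such that*
$$\|F-H\|_{L^1(U)}\ge\tfrac1{20}$$
*for every MoE encoder $H$ of type $(E,K,W,L)$ on $\mathbb R^D$. The same holds for every encoder with at most $N/A$ paths of size $A$ and depth $L$, and for every function with the same sign as one of these encoders.*

*Proof.* **Step 1.** Put $K'=2K(D+1)^2$. Let $\mathcal S$ consist of two kinds of sets:

1. the sets $\{u\in B:K<\operatorname{rank}_i(u)\le2K,\ H'(u)>0\}$, where $B$ is a simplex and $H'$ is a top-$K$ encoder on $\mathbb R^D$ with at most $K'$ experts of size $W$ and depth $L$, one of which is $i$;
2. the sets on which the outputs of a network of size $A$ and depth $L$, applied to an affine function of $u$, satisfy prescribed conditions $>0$ or $\ge0$.

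This family is translation-invariant. We claim that Lemma 3 applies with $V=A(\log N)^{O(1)}$. We count layer by layer as in Bartlett et al. (2019), and treat exponentials on a lattice as in Bartlett and Williamson (1996).

Consider the first kind. The number of experts, the index $i$, and the graphs joining the hidden units and outputs can be chosen in $e^{O(K'W\log2W)}$ ways. Give each unit and each output $D+1$ free parameters for its direct dependence on $u$. For a score $\ell(u)=w_0+w\cdot u$, introduce the further parameters $y_0=e^{w_0}$ and $y_\nu=e^{w_\nu/Q^2}$, and treat them as free. At each point of $\mathbb L$, the gate $e^{\ell(u)}$ is a monomial in them of degree at most $DQ^2$. Together with the remaining weights, the scores and the facets of $B$, there are $p=O(K'WD)$ parameters.

We reveal signs at all points of $\mathbb L$ in at most $L+2$ rounds. First come the signs of the inputs to the hidden units, in order of depth. Next come the signs of the score differences and facet equations. Last comes the sign of the numerator of $H'$. Given the earlier signs, each round involves $O(K'^2WQ^{2D})$ fixed polynomials of degree at most $DQ^2+L+1$. By Lemma 4, the logarithm of the number of outcomes is at most
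$$O\big(Lp\,(D\log Q+\log N)\big)\le A(\log N)^{O(1)}.$$
The second kind is counted in the same way, without gates. Let $F$ be given by Lemma 3.

**Step 2.** Fix an MoE encoder $H$. By adding $K$ experts with very low scores, we may assume that there are between $2K$ and $2E$ experts. Define
$$U_i=\{u\in U:K<\operatorname{rank}_i(u)\le2K\},\qquad C_i=\operatorname{conv}U_i.$$
Then $\sum_i\mathbf 1_{U_i}=K$ on $U$.

The set on which an expert $i'$ does not precede $i$ is convex. So if $i'$ precedes $i$ at a convex combination of points, it does so at one of those points. By Carathéodory's theorem, at most $(D+1)(2K-1)$ experts precede $i$ at any point of $C_i$. Therefore
$$\sum_i\mathbf 1_{C_i}\le2K(D+1).\tag{4}$$

Let $B\subset C_i$ be a simplex. The same observation, applied to its vertices, shows that fewer than $K'$ experts precede $i$ anywhere in $B$. Keep only those experts and $i$. This does not change the rank of $i$ on $B$. Where that rank exceeds $K$, it does not change the selected experts. Hence
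$$B\cap U_i\cap\{H>0\}\in\mathcal S.\tag{5}$$

**Step 3.** Define $\eta$ by $2D(D+1)\eta=10^{-6}$. If $|C_i|>0$, Lemma 6 gives a simplex $\Delta_i\subset C_i$ with $|\Delta_i|\ge(2D)^{-D}|C_i|$. Set
$$\phi_i=\frac1{|\eta\Delta_i|}\int_{(1-\eta)C_i}\mathbf 1_{x+\eta\Delta_i}\,dx,$$
and set $\phi_i=0$ if $|C_i|=0$. By convexity, $\phi_i$ is a mixture of indicators of simplices in $C_i$, with total weight at most $(2D/\eta)^D$. Moreover, $0\le\phi_i\le\mathbf 1_{C_i}$ and $\int\phi_i\ge(1-D\eta)|C_i|$.

Let $\phi=K^{-1}\sum_i\phi_i\mathbf 1_{U_i\cap\{H>0\}}$. On $U$, the function $\mathbf 1_{\{H>0\}}-\phi$ takes values in $[0,1]$, and by (4) its integral is at most $10^{-6}$. Its inner product with $F$ is therefore at most $0.008$. Applying (2) and (5) to each simplex of the mixtures gives
$$\int_{U\cap\{H>0\}}F\le0.008+\frac1{50}+\frac{2E}K\Big(\frac{2D}\eta\Big)^D\frac{1000V}Q\le\frac1{20},$$
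provided that $c$ is large, since $VE/K=N(\log N)^{O(1)}$.

For an encoder with $N/A$ paths, $\{H>0\}$ is a disjoint union of at most $N/A$ sets of the second kind. Summing (2) gives the same bound. In both cases we conclude by integrating the pointwise inequality
$$|F-H|\ge F_+-F\,\mathbf 1_{\{H>0\}},$$
whose right side depends only on the sign of $H$. ∎

We now prove Theorem 1. Fix $\beta>1$, apply Lemma 2, and put $Q_\nu=\lceil R\tau_\nu\rceil$. Then $Q=N^{\beta^{d+1}+o(1)}$, so Proposition 1 applies. The vectors $\omega_j=2\pi\sum_\nu\lambda_{j\nu}\tau_\nu^{-1}\varphi_\nu$ have norm at most $2\pi R\sqrt D$. Hence
$$\Phi(g)=\frac1{2\pi RM\sqrt D}\sum_{j=1}^M\cos\big(\langle\omega_j,g-\operatorname{attn}(\mathcal P_0)\rangle+\vartheta_j\big)\tag{6}$$
belongs to $\Gamma(\mathcal H_k)$, and $\Phi_{k,f}(\mathcal P_u)=F(u)/(2\pi R\sqrt{MD})$. Every encoder therefore has error at least
$$\frac1{40\pi R\sqrt{MD}}\ge A^{-1/2}e^{-(\beta+o(1))\Lambda}.$$
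Letting $\beta\downarrow1$ completes the proof. ∎

### 5.3 Proof of Theorem 2

It suffices to consider sequences with $N\to\infty$ and $\theta\to\theta_*\in[0,1]$. Fix $0<\beta<1$ and put
$$r_*=\max_\nu r_\nu,\qquad R=e^{\beta\Lambda}/r_*,\qquad R_0=e^{\beta\theta_*^{1/(d+1)}\Lambda}/r_*,\qquad\kappa=R/R_0.$$
Let $\Theta=\sum_\nu\min\{1,Rr_\nu\}$, so that $1\le\Theta=O(\Lambda^d)$.

**Step 1. The queries.** Let $m=\lceil\log N\rceil$, and let $\mathbf T$ be the uniform mesh with $(m+1)^d$ points. Let $x(\mathcal P)$ be the orthogonal projection of $\operatorname{attn}(\mathcal P)$ onto $\operatorname{span}\{k(t,\cdot):t\in\mathbf T\}$. Its coefficient vector is $K_{\mathbf T}^{-1}z$, where $K_{\mathbf T}$ is the kernel matrix, so it is linear in $z$.

A unit vector $g$ orthogonal to this span vanishes on $\mathbf T$. Its expansion in the $\varphi_\nu$ shows that $g\,e^{\|\cdot\|^2/\alpha^2}$ is uniformly within $e^{-(1/2+o(1))m\log m}$ of a polynomial of degree $m$. Tensor-product interpolation on $\mathbf T$ has Lebesgue constant at most $2^{md}$. It follows that $\|g\|_\infty\le N^{-3}/C_f$, and by duality
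$$\|x(\mathcal P)-\operatorname{attn}(\mathcal P)\|\le N^{-3}.$$
Since $\Phi$ is 1-Lipschitz, it suffices to approximate $\Phi(x(\mathcal P))$.

**Step 2. The router.** Cut side $\nu$ of $\mathcal B$ into $\lceil R_0r_\nu\rceil$ equal intervals, of half-length $a_\nu\le\min\{r_\nu,1/R_0\}$. If $\theta_*=0$, this gives one box. Otherwise Lemma 1 shows that it gives $N^{\beta^{d+1}\theta_*+o(1)}\le E/K$ boxes.

To the box with centre $c$ assign $K$ consecutive experts, all with score $2\langle c,x\rangle-\|c\|^2$. Any remaining experts repeat the last score and are never selected. The router selects the $K$ experts of a nearest centre $c$, with equal gates. The centres form a product set, so the point of $\mathcal B$ nearest to $x$ lies in the selected box. Thus $x$ is within $N^{-3}$ of that box, and $y=x-c$ satisfies
$$\|y\|\le a:=2\Theta/R_0.$$

Cut $[-1,1]$ into $q_\nu=\lceil Ra_\nu\rceil$ equal intervals. For a unit vector $v\in\mathcal H_k$, obtain $v'$ by moving each coordinate $v_\nu$ to the midpoint of its interval. At most $\Theta$ coordinates of $v'$ are nonzero, and
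$$|\langle v-v',y\rangle|\le\sum_\nu\frac{a_\nu}{q_\nu}+(1+\sqrt\Theta)N^{-3}\le\epsilon:=\frac{2\Theta}R=\frac a\kappa.$$
By Lemma 1, the number $n_0$ of possible vectors $v'$ satisfies
$$n_0\le2^\Theta\prod_\nu\frac{\max\{1,Rr_\nu\}}{\max\{1,R_0r_\nu\}}=N^{\beta^{d+1}(1-\theta_*)+o(1)}.\tag{7}$$
If $\theta_*=1$, then $n_0=\kappa=1$.

**Step 3. Approximation on one cell.** We use Maurey's sampling argument with the variance reduction of Makovoz (1996). Let $\operatorname{tri}(s)=\operatorname{dist}(s,2\pi\mathbb Z)$. Then
$$\cos(s+\vartheta)=-\frac14\int_0^{2\pi}\cos(\vartheta'-\vartheta)\operatorname{tri}(s+\vartheta')\,d\vartheta',$$
and the mixing measure has total variation one. Hence $\Phi(c+y)=\Phi(c)+\mathbb E\,\psi(\langle v,y\rangle)$, for a random unit vector $v$ and a random triangle wave
$$\psi(s)=\xi\,\frac{\operatorname{tri}(ts+\vartheta')-\operatorname{tri}(\vartheta')}t,\qquad|\xi|\le1,\quad t>0.$$
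The wave is 1-Lipschitz and bounded by $\pi/t$. Let $\bar\psi$ be its piecewise linear interpolant on $\epsilon\mathbb Z$. Given $v$ and $\psi$, let $\zeta$ be a Bernoulli variable with mean $p=\min\{1,1/(t\epsilon)\}$. Put
$$X(y)=\frac\zeta p\,\psi(\langle v,y\rangle),\qquad X'(y)=\bar\psi(\langle v',y\rangle).$$
On the cell, $|\psi(\langle v,y\rangle)-X'(y)|\le2\epsilon$, and the conditional variance of $X(y)$ is at most $\pi^2\epsilon^2$. So $\mathbb E(X-X')^2\le14\epsilon^2$. For independent copies, the function
$$h=\Phi(c)+\Big(\mathbb EX'-\frac1M\sum_{j=1}^MX_j'\Big)+\frac1M\sum_{j=1}^MX_j$$
has mean $\Phi(c+\cdot)$ and pointwise variance at most $14\epsilon^2/M$.

Since $|\langle v',y\rangle|\le2a$, the term in parentheses lies in the span of the constants and at most $6n_0\kappa$ ReLU units. The retained waves, those with $\zeta_j=1$, have on average at most $M\,\mathbb E[p(2ta/\pi+2)]\le3M\kappa$ linear pieces on $[-a,a]$ in total. By Markov's inequality, some realization has at most $9M\kappa$ pieces and mean squared error at most $42\epsilon^2/M$ under $\rho$ conditioned on the cell.

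**Step 4. The experts.** A triangle wave with at most $N^2$ pieces is computed exactly by composing $O(\log N)$ tent maps with affine maps (Telgarsky, 2016). Call such a network, or a single ReLU unit, a block. Including its connections to $z$, a block has size at most $(\log N)^{d+1}$. The $K$ experts of a cell can therefore hold
$$n:=\frac A{2(\log N)^{d+1}}=N^{1-\theta_*+o(1)}$$
blocks in total, and $n\to\infty$. We multiply their outputs by $K$ to cancel the gates. By (7) and the sentence after it, $6n_0\kappa\le n/2$.

For deep experts take $M=\lfloor n/2\rfloor$. The error is $O(\epsilon/\sqrt n)=A^{-1/2}e^{-(\beta-o(1))\Lambda}$.

For shallow experts, use one unit for each linear piece and take $M=\lfloor n/(18\kappa)\rfloor$. The error is $O(\Theta/\sqrt{nRR_0})$. Letting $\beta\uparrow1$ gives both bounds.

In the shallow construction, the bound on the number of pieces gives $t\epsilon=O(M)$ for every retained wave. Also $\|K_{\mathbf T}^{-1}\|\le e^{O(m^2)}$ (Zhou, 2003, Example 1). So all expert parameters are at most $e^{O(\log^2N)}$ in absolute value. ∎

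### 5.4 Proof of Theorem 3

We use the fact that a localized ridge function has its Fourier transform near a line, as in Eldan and Shamir (2016). Our test functions resemble the ridgelets of Candès (1999).

Assume that $\theta\to\theta_*$. The case $\theta_*=1$ follows from Theorem 1, so let $\theta_*<1$. Fix $\theta_*^{1/(d+1)}<\beta_0<1<\beta$ and put
$$R=e^{\beta\Lambda},\quad R_0=e^{\beta_0\Lambda},\quad\kappa=R/R_0,\quad q=(\log N)^b,\quad M=\lceil10^4q^2W/\kappa\rceil=N^{1-\theta_*+o(1)}.$$
Apply Lemma 2. For independent vectors $\zeta_j$ uniform on $[-1,1]^I$, let
$$F(u)=\frac1{\sqrt M}\sum_{j=1}^M\cos\Big(R\sum_\nu\zeta_{j\nu}\tau_\nu u_\nu\Big).$$
As in (6), the function $F/(R\sqrt{MD})$ comes from a member of $\Gamma(\mathcal H_k)$. After multiplication by $R\sqrt{MD}$, each expert is an affine function of $u$ plus at most $W$ ReLU units, with coefficients at most $e^{O(q)}$.

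We show that some choice of the $\zeta_j$ gives $\|F-H\|_{L^2(U)}\ge c/q$ for all such encoders, where $c$ denotes a positive constant that may change. The error is then at least $W^{-1/2}(RR_0)^{-1/2}e^{-o(\Lambda)}$. Letting $\beta\downarrow1$ and $\beta_0\downarrow\theta_*^{1/(d+1)}$ proves the theorem.

Call a quantity *negligible* if its absolute value is at most $e^{-cq^2}$. This property survives multiplication by $e^{O(q)}$.

**Step 1. Localization.** Let $v_0=(16D^2q)^{-D}/(2E)=N^{-\theta_*+o(1)}$. Let $\mathcal G$ be the set of $D\times D$ matrices with entries in $N^{-3}\mathbb Z$, norm at most one, and absolute determinant at least $v_0$. It has at most $e^{O(D^2\log N)}$ members.

The routing cells are convex, and those of volume at least $1/(2E)$ cover half of $U$. Let $C$ be such a cell, with expert $h$, and let $\mathbb B$ be the unit ball. By Lemma 6, $\overline C$ contains an ellipsoid $x_0+4Dq\,\mathsf G_1\mathbb B$ with $|\det\mathsf G_1|\ge2^Dv_0\ge N^{-2}$. Since $\|\mathsf G_1\|\le\frac12$, all singular values of $\mathsf G_1$ are at least $N^{-2}$. Rounding its entries gives $\mathsf G\in\mathcal G$ with $\|\mathsf G_1^{-1}\mathsf G-\mathrm{Id}\|\le\frac12$.

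Thus $x+q\mathsf G\mathbb B\subset C$ for all $x$ in $C'=x_0+(1-\frac1{2D})(C-x_0)$, and $|C'|\ge|C|/2$. For a standard Gaussian vector $Y$,
$$\int_C(F-h)^2\ge\int_{C'}\mathbb E\big[(F-h)^2(x+\mathsf GY);\ \|Y\|\le q\big]\,dx.$$
The contribution of $\|Y\|>q$ to the expectation is negligible. So it suffices to prove, for every admissible expert $h$, that
$$\mathbb E\,(F-h)^2(x+\mathsf GY)\ge c/q^2\qquad(x\in U,\ \mathsf G\in\mathcal G).\tag{8}$$

**Step 2. Separation of directions.** Fix $\mathsf G\in\mathcal G$, with rows $\mathsf g_\nu$. Then
$$F(x+\mathsf Gy)=\frac1{\sqrt M}\sum_j\cos(\lambda_j\cdot y+\vartheta_j),\qquad\lambda_j=R\sum_\nu\zeta_{j\nu}\tau_\nu\mathsf g_\nu.$$
Put $\varsigma=R\max_\nu\tau_\nu\|\mathsf g_\nu\|$. Then $\varsigma\ge\kappa$, since otherwise Hadamard's inequality and Lemma 2 would give
$$|\det\mathsf G|\le\prod_\nu\min\{1,1/(R_0\tau_\nu)\}=N^{-\beta_0^{d+1}+o(1)}<v_0.$$
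Also $\|\lambda_j\|\le D\varsigma=N^{o(1)}$. Call $j$ *short* if $\|\lambda_j\|<\varsigma/100$. Conditioning on all coordinates of $\zeta_j$ except one that attains the maximum shows that this has probability at most $1/100$.

Measure the distance between two directions by the sine of their angle; this is a metric on lines. Put $\chi=200q/\varsigma$. Call $j$ *crowded* if the direction of $\lambda_j$ is at distance less than $2\chi$ from that of some $\lambda_l$ with $l<j$.

Given $\lambda_l$, this confines $\lambda_j$ to a cylinder of length $2D\varsigma$ and radius $400Dq$, whose volume is at most $N^{o(1)}$. But $\lambda_j$ is uniform on a set of volume at least $v_0\prod_\nu R\tau_\nu=N^{\beta^{d+1}-\theta_*+o(1)}$. So the conditional probability that $j$ is crowded is at most $N^{1-\beta^{d+1}+o(1)}\le1/100$.

By Azuma's inequality, with probability at least $1-2e^{-cM}$, at most $M/8$ indices are short and at most $M/8$ are crowded. A union bound gives a choice of the $\zeta_j$ for which this holds for every $\mathsf G\in\mathcal G$.

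Call $j$ *good* if it is not short and its direction is at distance at least $\chi$ from all the others. If an uncrowded $j$ is at distance less than $\chi$ from $l$, then $l$ is crowded, and no other uncrowded index is that close to $l$. Hence at least $M/2$ indices are good. For good $j$ and all $l\ne j$, we have $\operatorname{dist}(\lambda_j,\mathbb R\lambda_l)\ge2q$.

Say that a unit $\sigma(w\cdot y+w_0)$ of $h(x+\mathsf Gy)$ is *aligned* with a good $j$ if $\operatorname{dist}(\lambda_j,\mathbb Rw)<q$. The two directions are then at distance less than $\chi/2$, so each unit is aligned with at most one good index. Consequently there is a set $\mathcal J$ of at least $M/4$ good indices, each having at most $4W/M\le\kappa/(2500q^2)$ aligned units.

**Step 3. A test function.** For $j\in\mathcal J$ and centres $t\in5q^2\mathbb Z$ with $|t|\le\|\lambda_j\|$, define
$$\phi_{j,t}(y)=\exp\Big(-\frac{(\lambda_j\cdot y-t)^2}{2q^2}\Big)\cos(\lambda_j\cdot y+\vartheta_j).$$
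This is the real part of an average of unimodular multiples of $e^{\mathrm is\lambda_j\cdot y}$ over $s\sim\mathcal N(1,q^{-2})$. Moreover, $\Pr(s<\frac12)\le e^{-q^2/8}$.

Suppose that $\Psi$ depends only on $w\cdot y$, where $\operatorname{dist}(\lambda_j,\mathbb Rw)\ge q$. Integrating over $w^\perp$ gives
$$|\mathbb E\,\phi_{j,t}(Y)\Psi(Y)|\le2e^{-q^2/8}\,\mathbb E|\Psi(Y)|.\tag{9}$$
The left side is also negligible when $\Psi$ is affine with coefficients at most $e^{O(q)}$, because $\|\lambda_j\|\ge q$ and
$$|\mathbb E\,e^{\mathrm is\lambda_j\cdot Y}\Psi(Y)|\le\big(|\Psi(0)|+\|\nabla\Psi\|\,\|s\lambda_j\|\big)e^{-\|s\lambda_j\|^2/2}.$$

For an aligned unit, write $\lambda_j=\mu w+\lambda'$ with $\mu\ne0$ and $\|\lambda'\|<q$. Discard any centre $t$ with $|t+\mu w_0|\le2q^2$; there is at most one. For the other centres, the identity
$$\mu(w\cdot y+w_0)=(t+\mu w_0)+(\lambda_j\cdot y-t)-\lambda'\cdot y$$
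shows that the unit agrees with one affine function on the set where $|\lambda_j\cdot y-t|\le q^2$ and $|\lambda'\cdot y|\le q^2$. If the first condition fails, then $|\phi_{j,t}|\le e^{-q^2/2}$. The second fails with probability at most $2e^{-q^2/2}$. So this unit also has negligible inner product with $\phi_{j,t}$.

Each $j\in\mathcal J$ has at least $\|\lambda_j\|/(5q^2)\ge\kappa/(500q^2)$ centres, and at most a fifth of them are discarded. Let $p_j$ be the sum of the remaining $\phi_{j,t}$, so that $|p_j|\le2$. The density of $\lambda_j\cdot Y$ is at least $c/\|\lambda_j\|$ within distance $q$ of each centre. Hence
$$\mathbb E\,p_j(Y)\cos(\lambda_j\cdot Y+\vartheta_j)\ge c/q.$$

Set $p=M^{-1/2}\sum_{j\in\mathcal J}p_j$. By (9), all cross terms between different indices are negligible. Thus $\mathbb Ep(Y)^2\le5$ and $\mathbb E\,p(Y)F(x+\mathsf GY)\ge c/q$, while $\mathbb E\,p(Y)h(x+\mathsf GY)$ is negligible. The Cauchy–Schwarz inequality gives (8). ∎

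### 5.5 Proof of Theorem 4

The lower bound follows from Proposition 1 and the functional (6), exactly as for Theorem 1.

For the upper bound, apply Theorem 2 with $K=1$, $E=J$ and $W=\lfloor A/2\rfloor$, ordering the centres lexicographically. Each routing cell is a product of intervals in $O(\Lambda^d)$ coordinates of $x(\mathcal P)$. Its defining inequalities need $O(\Lambda^d(\log N)^d)\le A/2$ further parameters. ∎

### 5.6 Proof of Theorem 5

Apply Proposition 1 with $Q_\nu=\lceil N^{1/D}(\log N)^c\rceil$ for every $\nu$. The function $F/(2\pi Q_1\sqrt{MD})$ belongs to $\Gamma(\mathbb R^D)$, which gives the lower bound under the uniform distribution.

For the upper bound, route to $\lfloor(E/K)^{1/D}\rfloor^D$ equal cubes, of radius $a=O((K/E)^{1/D})$. The experts of a cell hold $n=A/(2\log^2N)$ blocks. Let $\kappa=c'n^{1/D}$, and round $v$ to a point $v'$ of a $(1/\kappa)$-net of the unit sphere with $n_0=O(\kappa^{D-1})$ points. Then $6n_0\kappa\le n/2$ for a small constant $c'$. Steps 3 and 4 of Section 5.3, with $\epsilon=a/\kappa$, give error
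$$O\big(a\,n^{-1/2-1/D}\big)\le A^{-1/2}N^{-1/D}(\log N)^{O(1)}.\qquad∎$$

## Appendix

**Lemma 4** (Warren, 1968; see Matoušek, 2002, Theorem 6.2.1). *A list of $m$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables realizes at most $(50\Delta m)^p$ sign vectors in $\{-,0,+\}^m$.*

**Lemma 5** (Rudelson and Vershynin, 2008; see Foucart and Rauhut, 2013, Theorem 12.31). *Let $G=\prod_\nu(Q_\nu^{-1}\mathbb Z/\mathbb Z)$ have order $Q\ge3$, and let $1\le s\le Q$. There are $M\le Cs\log^4Q$ frequencies $\lambda_j\in\prod_\nu\{0,\dots,Q_\nu-1\}$, with repetitions allowed and $C$ absolute, such that*
$$\sum_{x\in G'}\Big|\sum_{j=1}^Mc_je^{2\pi\mathrm i\lambda_j\cdot x}\Big|^2\le2M\|c\|_2^2$$
*for all $c\in\mathbb C^M$ and all $G'\subset G$ with at most $s$ elements.*

This is the upper restricted isometry bound for the characters of $G$, in transposed form.

**Lemma 6.** *Let $C\subset\mathbb R^D$ be bounded and convex, with $|C|>0$. Then $C$ contains a simplex of volume at least $(2D)^{-D}|C|$, and $\overline C$ contains an ellipsoid $x_0+\mathsf G\mathbb B$ with $|\det\mathsf G|\ge(2D)^{-D}|C|$.*

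*Proof.* Take a simplex of maximal volume in $\overline C$. Every point of $C$ has all barycentric coordinates at most one, so $C$ lies in a homothetic copy with ratio $-D$. Shrinking the simplex by half about its centroid puts it inside $C$. The second claim follows from the theorem of John (1948), which gives $x_0+\mathsf G\mathbb B\subset\overline C\subset x_0+D\mathsf G\mathbb B$, and from $|\mathbb B|\le2^D$. ∎

## References

- A. R. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.
- P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20.
- P. L. Bartlett and R. C. Williamson (1996). The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Comput.* 8.
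- E. Boix-Adsera (2025). Secret mixtures of experts inside your LLM. arXiv:2512.18452.
- E. Boix-Adsera and P. Rigollet (2025). The power of fine-grained experts: Granularity boosts expressivity in Mixture of Experts. arXiv:2505.06839.
- E. J. Candès (1999). Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.* 6.
- K. L. Clarkson and P. W. Shor (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.
- R. Eldan and O. Shamir (2016). The power of depth for feedforward neural networks. *COLT*.
- S. Foucart and H. Rauhut (2013). *A Mathematical Introduction to Compressive Sensing.* Birkhäuser.
- S. Ghosh, H. Nguyen and A. Rinaldo (2026). Sparsity saves compute, not samples: Oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039.
- R. A. Jacobs, M. I. Jordan, S. J. Nowlan and G. E. Hinton (1991). Adaptive mixtures of local experts. *Neural Comput.* 3.
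- F. John (1948). Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume.*
- A. Kratsios, H. Sáez de Ocáriz Borde, T. Furuya and M. T. Law (2024). Approximation rates and VC-dimension bounds for (P)ReLU MLP mixture of experts. arXiv:2402.03460.
- T. Kühn (2011). Covering numbers of Gaussian reproducing kernel Hilbert spaces. *J. Complexity* 27.
- P. Liu and D.-X. Zhou (2026). Generalization analysis of Transformers in distribution regression. arXiv:2606.29256.
- S. Ma and Y. Yang (2026). Minimax rates for learning spectral Barron functions by deep ReLU neural networks. arXiv:2609.39020.
- Y. Makovoz (1996). Random approximants and neural networks. *J. Approx. Theory* 85.
- J. Matoušek (1992). Reporting points in halfspaces. *Comput. Geom.* 2.
- J. Matoušek (2002). *Lectures on Discrete Geometry.* Springer.
- M. Z. A. Mayaki (2026). Generalization and scaling laws for mixture-of-experts Transformers. arXiv:2604.09175.
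- M. Rudelson and R. Vershynin (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61.
- N. Shazeer et al. (2017). Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. *ICLR*.
- J. W. Siegel and J. Xu (2022). High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. *Appl. Comput. Harmon. Anal.* 58.
- I. Steinwart, D. Hush and C. Scovel (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52.
- Y. Su, H. Tang, Z. Gong and Y. Liu (2026). Sparsity is combinatorial depth: Quantifying MoE expressivity via tropical geometry. arXiv:2602.03204.
- M. Telgarsky (2016). Benefits of depth in neural networks. *COLT*.
- H. E. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
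- D.-X. Zhou (2003). Capacity of reproducing kernel spaces in learning theory. *IEEE Trans. Inform. Theory* 49.
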